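# Exact Minimax Density Estimation for Complex Surveys with an Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a density can be estimated when an auxiliary variable is known for all $N$ units of a finite population and the survey variable is measured on $n$ of them. The risk is minimized over all estimators and all designs, including sequential ones. The only assumed link between the variables is a bound $\sigma^2$ on a mean squared ranking error. We find the minimax rate for every $n$, $N$, $\sigma$ and fixed number of sampling phases, up to a logarithmic factor in one term. Whenever that term is negligible, we find the exact asymptotic risk. The results show when auxiliary information helps and how large a sample must be to match a census. For very accurate rankings, every additional phase improves the exponent of the rate.

## 1 Introduction

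Density estimators for survey data are usually analyzed under a given design. Weighted kernel estimators were studied by Bellhouse and Stafford (1999) and Buskirk and Lohr (2005), and model-assisted versions by Mostafa (2016). Chen (1999) and Nazari et al. (2014) used rankings within small sets of units. Exact minimax risks are known for independent samples (Pinsker, 1980; Efromovich and Pinsker, 1982) and for biased samples (Efromovich, 2004).

Ye, Liang and Ahmad (2017) proposed a Horvitz–Thompson (HT) orthogonal series density estimator (OSDE), and left open the case where auxiliary variables are present. Their Corollary 2 gives a mean integrated squared error (MISE) of order $N^{-2k/(2k+1)}$ for densities with $k$ derivatives. This is the rate of a census. It cannot hold in general, because a simple random sample is an I.I.D. sample of size $n$. The discrepancy comes from a factor $1/\pi_i$ lost in their variance calculation. The claim nevertheless raises a basic question: with auxiliary information and the best possible design, how close can a survey come to a census?

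Several works treat neighboring problems. Turner, Liu and Rigollet (2021) select a subsample after seeing all $N$ values. They show that about $N^{1/(2k+1)}$ points retain the census rate, and that equally weighted kernel estimators can do so with about $N^{(k+1)/(2k+1)}$ points. A survey must choose its units before seeing their values. Chao and Dobriban (2023) estimate a density at a point from arbitrarily perturbed values, without exact measurements. Novak (1992) shows that sequential sampling helps in randomized integration of monotone functions. We know of no earlier minimax theory for a density over all designs based on an imperfect auxiliary variable.

This paper gives such a theory. We obtain the minimax rate for each number of phases and an exact formula of Pinsker type. We also show that, over a wide range, the HT series estimator with fine stratification is asymptotically optimal among all strategies. Section 4 constructs multi-phase designs for the remaining range. The proofs are collected in the appendix.

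## 2 Notations

The population consists of I.I.D. pairs $(X_i,Z_i)$, $i\in U=\{1,\dots,N\}$. The survey variable $X$ has distribution function $F$ and density $f$ on $[0,1]$. The auxiliary variable $Z$ has an unknown continuous distribution function $H$.

We use the trigonometric basis. Put $\omega_j=2\pi j$, $\varphi_j(x)=\exp(\mathrm i\omega_jx)$ and $\theta_j=\mathrm E\varphi_j(X)$, so that $f=\sum_{j\in\mathbb Z}\theta_j\varphi_{-j}$. For an integer $k\ge1$, the Sobolev class $\mathcal F(k,Q)$ consists of the densities with
$$\|f^{(k)}\|^2=\sum_j\omega_j^{2k}|\theta_j|^2\le Q,$$
where $\|\cdot\|$ is the $L^2[0,1]$ norm.

Let $Y=F^{-1}(H(Z))$. This is the value that $X$ would take if $Z$ ranked the units perfectly. It has density $f$ and is never observed. For $0\le\sigma\le1$, the model $\mathcal M(\sigma)$ consists of all joint laws with
$$f\in\mathcal F(k,Q),\qquad \mathrm E(X-Y)^2\le\sigma^2 .$$
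The error $X-Y$ may depend on $Z$ in any way. Since the monotone coupling minimizes mean squared distance,
$$\mathrm E(X-Y)^2\le4\,\mathrm E\{X-g(Z)\}^2\quad\text{for every nondecreasing }g. \tag{1}$$
Thus the ranking error is within a factor of two of the root mean squared error of the best monotone predictor.

An *$r$-phase strategy* sees all the $Z_i$. In each of $r$ phases it selects a set of units and measures their $X_i$. The selection may use the $Z_i$, the earlier measurements and independent randomization. At most $n$ units are measured in total, and the strategy then reports an estimator $\hat f$. Stratified, systematic, balanced and unequal probability designs based on $Z$ all have $r=1$. Fully sequential sampling is $r=\infty$. The minimax risk is
$$R_r=\inf_{r\text{-phase strategies}}\ \sup_{\mathcal M(\sigma)}\mathrm E\|\hat f-f\|^2,$$
where the expectation combines the model and the design.

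Label the units in increasing order of $Z$. For $u\in\Delta_i=((i-1)/N,i/N]$, put $X(u)=X_i$ and $Y(u)=Y_i$. To *draw* $u$ is to measure the corresponding unit. The letters $c$ and $C$ denote positive constants depending only on $k$ and $Q$.

## 3 Main Results

Define
$$\gamma_r=1-\Big(\frac k{k+1}\Big)^r,\qquad 
\Psi=N^{-\frac{2k}{2k+1}}+\min\Big\{n^{-\frac{2k}{2k+1}},\ \Big(\frac{\sigma^2}n\Big)^{\frac{2k}{2k+3}}\Big\},$$
with $\gamma_\infty=1$. The first theorem gives the rate.

**Theorem 1.** *Suppose that $\mathcal F(k,Q)$ contains a density vanishing on an interval. For all $2\le n\le N$, $\sigma\in[0,1]$ and finite $r\geq1$,*
$$c\,\Psi+c^r\,n^{-2k\gamma_r}\ \le\ R_r\ \le\ C\,\Psi+C\Big(\frac{\log^6n}{n}\Big)^{2k\gamma_r}.$$
*For $r=1$ the logarithm can be omitted. For $r=\infty$ the bounds hold with $c$ in place of $c^r$. The assumption on the class is needed only for the lower bound $c^rn^{-2k\gamma_r}$ with finite $r$.*

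The first term of $\Psi$ is the error of a census. The second is the cost of imperfect ranking, and no sequential design reduces it. The term in $\gamma_r$ is the cost of locating the ranks at which the density is small. Its exponent increases strictly with $r$, from $2k/(k+1)$ toward $2k$. The assumption on the class holds whenever $Q$ exceeds a constant depending on $k$.

We turn to the exact risk. For a symmetric probability measure $\nu$ on $\mathbb R$, let
$$\hat\nu_j=\int\cos(\omega_jt)\,\nu(dt),\qquad v_j(\nu)=\frac{\hat\nu_j^2}{N}+\frac{1-\hat\nu_j^2}{n}.$$
This is the variance formula for regression estimation in double sampling (Cochran, 1977), with a separate correlation $\hat\nu_j$ at each frequency. Put
$$V=\sup\Big\{\sum_{j\ne0}\frac{b_j\,v_j(\nu)}{b_j+v_j(\nu)}:\ b_j\ge0,\ \sum_j\omega_j^{2k}b_j\le Q,\ \int t^2\nu(dt)\le\sigma^2\Big\}. \tag{2}$$
In asymptotic statements, $n\to\infty$ while $N$, $\sigma$ and $r$ may vary with $n$.

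**Theorem 2.** *For any $Q>0$, if $(\log^6n/n)^{2k\gamma_r}=o(\Psi)$, then $R_r\sim R_\infty\sim V$.*

A familiar strategy often attains this risk. Draw $u_l$ uniformly from $((l-1)/n,l/n]$, independently for $l=1,\dots,n$, and set
$$\hat f=1+\sum_{0<|j|\le J}w_j\hat\theta_j\varphi_{-j},\qquad \hat\theta_j=\frac1n\sum_{l=1}^n\varphi_j(X(u_l)). \tag{3}$$
When $n$ divides $N$, this is the HT estimator of Ye et al. (2017), written in our basis, under sampling of one unit per stratum.

**Theorem 3.** *If $n/N\to0$ and $n^{-2k/(k+1)}=o(\Psi)$, there are $J$ and shrinking coefficients $w_j\in[0,1]$ for which (3) satisfies*
$$\sup_{\mathcal M(\sigma)}\mathrm E\|\hat f-f\|^2\sim R_\infty\sim V .$$

Formula (2) has a closed form in three regimes. Let
$$P_d=\frac1d\,\{(2k+d)Q\}^{\frac d{2k+d}}\Big\{\frac k{\pi(k+d)}\Big\}^{\frac{2k}{2k+d}},$$
so that $P_1$ is Pinsker's constant.

**Corollary 1.** *Assume the condition of Theorem 2, and write $n_\sigma=\sigma^2N^{(2k+3)/(2k+1)}$.*

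*(a) If $\sigma n^{1/(2k+1)}\to\infty$, then $R_r\sim P_1n^{-2k/(2k+1)}$.*

*(b) If $\sigma n^{1/(2k+1)}\to0$ and $n=o(n_\sigma)$, then $R_r\sim P_3(\sigma^2/n)^{2k/(2k+3)}$.*

*(c) If $n_\sigma=o(n)$, then $R_r\sim P_1N^{-2k/(2k+1)}$.*

*Moreover, if $n/N\to0$ and $\sigma n^{1/(2k+1)}$ is bounded, then $\limsup R_1/(P_1n^{-2k/(2k+1)})<1$.*

In case (a), no strategy improves on simple random sampling, even in the constant. Auxiliary information helps to first order only when the ranking error is at most of the order of the usual bandwidth. In case (c), the survey has the asymptotic risk of a census, including the constant.

## 4 Data Driven Designs and Estimators

We now construct the multi-phase strategy. Each phase refines an estimate of the distribution function, which determines where the next phase samples. The final estimator is a difference estimator (Cassel et al., 1976). Repeated Monte Carlo correction of a residual comes from randomized approximation (Wasilkowski and Woźniakowski, 2007; Krieg, 2019). The main new ingredient is the choice of the sampling density.

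Fix a truncation parameter $J$ and coefficients $w_j\in[0,1]$, $w_j'\in[-1,1]$, both even in $j$. For large $n$, put
$$\Lambda=\log n,\quad m=\lfloor n/\Lambda^2\rfloor,\quad L=\lceil(2k+2)\Lambda\rceil,\quad n'=n(1-\Lambda^{-1/2}).$$
Assume $r\le\bar r=\lceil(k+1)\log\Lambda\rceil$. Let $M=J^{1/\gamma_r}$ and $J_t=\lceil M^{\gamma_t}\rceil$, so that $J_0=1$ and $J_r=J$.

Let $\mathcal S_J$ be the space of functions that are polynomials of degree at most $k$ on each of $J$ equal cells of $[0,1]$. Let $\Pi_J$ be the orthogonal projection onto it. Start with $D_0=0$. Phase $t=1,\dots,r$ proceeds as follows.

1. *Sampling density.* On each of its $J_{t-1}$ cells, $D_{t-1}$ is a polynomial $p$. Mark the left endpoint of the cell. Unless $p'\equiv0$, also mark the point of the closed cell nearest to each complex root of $p'$. Call the values of $p$ at the marks *critical ranks*, and let $d_t(u)$ be the distance from $u$ to the nearest one. Let $q_t$ be the equal mixture of the uniform density and the density on $[0,1]$ proportional to $1/\{d_t(u)+n^{-k-1}\}$.

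2. *Update.* Draw $L$ independent batches, each consisting of $m$ independent draws from $q_t$. Starting from $D=0$, use each batch $u_1,\dots,u_m$ in turn to replace $D$ by
$$D^+=\Pi_{J_t}\Big[\int_0^1\mathbf 1\{u\le D(\cdot)\}\,du+\frac1m\sum_{l=1}^m\frac{\mathbf 1\{X(u_l)\le\cdot\}-\mathbf 1\{u_l\le D(\cdot)\}}{q_t(u_l)}\Big]. \tag{4}$$
The result is $D_t$. All batches use the same $q_t$, so they form one phase.

3. *Main sample.* In phase $r$ only, also take a Poisson sample $s$, independently of that phase's batches, with
$$\pi_i=\min\Big\{1,\ \frac{n'}N+m\int_{\Delta_i}q_r\Big\}.$$

Define the control variates $\psi_j(u)=\varphi_j(1)-\int_0^1\varphi_j'(x)\mathbf 1\{u\le D_r(x)\}\,dx$. The estimator is $\tilde f=1+\sum_{0<|j|\le J}\tilde\theta_j\varphi_{-j}$, where
$$\tilde\theta_j=w_j'\int_0^1\psi_j+\sum_{i\in s}\frac1{\pi_i}\int_{\Delta_i}\{w_j\varphi_j(X(u))-w_j'\psi_j(u)\}\,du. \tag{5}$$
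If $|s|>n-rLm$, we leave $s$ unmeasured and report the uniform density. Hence the budget is never exceeded. As with any OSDE, only the coefficients need to be released.

This strategy and the lower bounds determine the sample size needed to match a census.

**Corollary 2.** *Let the class be as in Theorem 1 and fix $r\le\infty$. As $N\to\infty$, the relation $R_r=O(N^{-2k/(2k+1)})$ requires $n$ to be at least of order*
$$\min(N,n_\sigma)+N^{1/\{(2k+1)\gamma_r\}}.$$
*This order is sufficient for $r=1$. For $r>1$ it is sufficient after the last term is multiplied by $\log^6N$.*

For example, take $k=2$ and a perfect ranking. Up to logarithms, one phase needs $N^{3/5}$ measurements, two phases need $N^{9/25}$, and a sequential design needs $N^{1/5}$. The sequential bound is reached with $O(\log\log n)$ phases, as happens in batched bandit problems (Perchet et al., 2016).

## 5 Conclusion

We have found the minimax risk of density estimation from a survey with an auxiliary variable, optimized jointly over the design and the estimator. Fine stratification with the HT series estimator is asymptotically optimal over a wide range. For still more accurate rankings, multi-phase sampling gives polynomial gains.

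Two questions remain. When the term in $\gamma_r$ dominates, we have no exact constant, and for $r\ge2$ our bounds differ by a power of $\log n$. Also, our strategies are tuned using $k$, $Q$ and $\sigma$, and we have not studied adaptation to these parameters.

## Appendix

### Proof of Theorem 1

Steps 1–5 prove the upper bounds, and Steps 6–7 the lower bounds. For $0<a\le N$ define
$$\mathcal L(a)=\sum_{0<|j|\le J}\Big\{(1-w_j)^2|\theta_j|^2+\frac{w_j^2}N+\Big(\frac1a-\frac1N\Big)\mathrm E|w_j\varphi_j(X)-w_j'\varphi_j(Y)|^2\Big\}.$$
If $w_j=w_j'=1$, then $\mathcal L(a)\le2J/N+CJ^3\sigma^2/a$.

Both $w_j\hat\theta_j$ and $\tilde\theta_j$ have design expectation $w_j\theta_{U,j}$, where $\theta_{U,j}=N^{-1}\sum_U\varphi_j(X_i)$. The first two terms in braces bound $\mathrm E|w_j\theta_{U,j}-\theta_j|^2$. Frequencies $|j|>J$ contribute at most $QJ^{-2k}$. It remains to bound the design variances.

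**Step 1: one phase.** The total design variance of (3) is at most
$$n^{-2}\sum_l\sum_j\mathrm E\,|w_j\varphi_j(X(u_l))-w_j'\varphi_j(Y(l/n))|^2 .$$
Add and subtract $w_j'\varphi_j(Y(u_l))$. We have $\sum_{|j|\le J}|\varphi_j(y)-\varphi_j(y')|^2\le CJ^2|y-y'|$. Also $\sum_l|Y(u_l)-Y(l/n)|\le1$, since $Y(\cdot)$ is monotone. Hence, for $0<\epsilon\le1$ and $1/n''=1/n+1/N$,
$$\mathrm E\|\hat f-f\|^2\le(1+\epsilon)\mathcal L(n'')+QJ^{-2k}+\frac{CJ^2}{\epsilon n^2}. \tag{6}$$

Take $w_j=w_j'=\epsilon=1$ and $J=\lfloor\min(J^\circ,n^{1/(k+1)})\rfloor$, where
$$J^\circ=\min\{N^{1/(2k+1)},(n/\sigma^2)^{1/(2k+3)}\}.$$
Then (6) is at most $CJ^{-2k}$. Simple random sampling always gives $R_1\le Cn^{-2k/(2k+1)}$. The better of these two bounds proves the claim for $r=1$.

**Step 2: approximation.** Let $F_U$ and $G$ be the empirical distribution functions of all the $X_i$ and all the $Y_i$. Note that $Y(u)\le x$ if and only if $u\le G(x)$. With $I$ running over the $J$ cells, define
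$$\|g\|_{(J)}^2=\frac1J\sum_I\sup_I|g|^2,\qquad |h|_{(J)}^2=J\sum_I\Big(\int_I|h|\Big)^2,\qquad \Omega_J^2=\frac1J\sum_I\mathrm{osc}_I^2,$$
where $\mathrm{osc}_I$ is the oscillation of $G-F$ on $I$.

If $g\in\mathcal S_J$, or if $g$ is a trigonometric polynomial of degree at most $J$, then
$$\|g\|_{(J)}+J^{-1}\|g'\|\le C\|g\|, \tag{7}$$
with derivatives taken cell by cell. The derivative bound follows from scaling or from Parseval's identity. The other bound then follows from $\sup_I|g|^2\le J\int_I|g|^2+2\int_I|gg'|$. Since $|\int gh|\le\|g\|_{(J)}|h|_{(J)}$, duality gives
$$\|\Pi_Jh\|^2+\sum_{|j|\le J}\Big|\int\varphi_jh\Big|^2\le C|h|_{(J)}^2\le CJ\Big(\int|h|\Big)^2. \tag{8}$$

Conditioning on the number of $Y_i$ in $I$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathrm E\,\mathrm{osc}_I^2\le CN^{-1}\int_If$. Therefore
$$\mathrm E\,\Omega_J^2\le C/(NJ). \tag{9}$$

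On each cell, take the Taylor polynomial of $F$ of degree $k$ at the left endpoint, and shift it to agree with $G$ there. The resulting $\tilde G\in\mathcal S_J$ satisfies $\|\tilde G-G\|_{(J)}\le CJ^{-k-1}+\Omega_J$ and $\|\tilde G'-f\|\le CJ^{-k}$. By (7), for every $D\in\mathcal S_J$,
$$\|\Pi_JG-G\|_{(J)}\le C(J^{-k-1}+\Omega_J),\qquad \|D'-f\|\le CJ\big(\|D-G\|_{(J)}+\Omega_J+J^{-k-1}\big). \tag{10}$$

**Step 3: the variance inequality.** Fix a phase $t$ and a function $D\in\mathcal S_{J_t}$. Put
$$e=D-G,\qquad h_u(x)=\mathbf 1\{u\le G(x)\}-\mathbf 1\{u\le D(x)\},\qquad W_t(D)=\int_0^1\frac{|h_u|_{(J_t)}^2}{q_t(u)}\,du,$$
$$\tau=|D_{t-1}'-f|+J_{t-1}\big(|D_{t-1}-G|+n^{-k-1}\big).$$
We claim that
$$W_t(D)\le C\Lambda\Big\{J_t\big(\|e\|_{(J_t)}^2+\Omega_{J_t}^2\big)+\|\tau\|\,\|e\|_{(J_t)}\Big\}. \tag{11}$$

Let $x$ lie in a cell on which $D_{t-1}=p$, and let $z$ be the mark of that cell nearest to $x$. Every root $\zeta$ of $p'$ satisfies $|x-z|\le|x-\zeta|$, because projection onto the cell is a contraction. So $|y-\zeta|\le2|x-\zeta|$ for all $y$ between $x$ and $z$. Factoring $p'$ gives $|p'(y)|\le2^{k-1}|p'(x)|$, and hence
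$$|p(x)-p(z)|\le2^{k-1}|p'(x)|/J_{t-1}.$$
This also holds when $p'\equiv0$.

There are at most $kJ_{t-1}$ critical ranks, so $\int_0^1du/\{d_t(u)+n^{-k-1}\}\le C\Lambda J_{t-1}$. If $h_u(x)\ne0$, then $|u-G(x)|\le|e(x)|$. Using $d_t(u)\le|u-p(z)|$, we obtain
$$1/q_t(u)\le C\Lambda\{f(x)+\tau(x)+J_t|e(x)|\}\qquad\text{whenever }h_u(x)\ne0.$$

For each of the $J_t$ cells $I$, let $S_{uI}=\{x\in I:h_u(x)\ne0\}$. The last display gives
$$W_t(D)\le C\Lambda\sum_I\int_0^1J_t|S_{uI}|\int_{S_{uI}}(f+\tau+J_t|e|)\,dx\,du .$$
On $S_{uI}$, the function $G$ stays within $\sup_I|e|$ of $u$. Since $f\ge0$, it follows that $\int_{S_{uI}}f\le2\sup_I|e|+\mathrm{osc}_I$. Also $\int|h_u(x)|\,du\le|e(x)|$, so $\int J_t|S_{uI}|\,du\le\sup_I|e|$. The terms containing $f$ therefore sum to at most $CJ_t(\|e\|_{(J_t)}^2+\Omega_{J_t}^2)$.

For the other terms use $J_t|S_{uI}|\le1$. They sum to at most $\int(\tau+J_t|e|)|e|$. The Cauchy–Schwarz inequality now gives (11).

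**Step 4: accuracy of $D_t$.** Assume that $n$ is large and that, for some $A\ge1$,
$$J\le(n/\Lambda^6)^{\gamma_r},\qquad J/N+J^3\sigma^2/n\le AJ^{-2k}. \tag{12}$$
Then $J_t\le M\le n/\Lambda^6$, and the second inequality also holds for every $J_t$.

Given the population and the preceding batches, (4) has mean $\Pi_{J_t}F_U$. The numerator in (4) is $h_u$ plus a function whose $L^1$ norm is $|X(u)-Y(u)|$. Since $q_t\ge1/2$, (8) bounds the expected conditional variance by $Cm^{-1}\{J_t\sigma^2+\mathrm EW_t(D)\}$.

Because $X$ and $Y$ have the same law, $F_U-G$ is an average of $N$ I.I.D. centered functions. By (8), $\mathrm E\|\Pi_{J_t}(F_U-G)\|^2\le CJ_t\sigma^2/N$. Together with (7), (9) and (10), this gives
$$\mathrm E\|D^+-G\|_{(J_t)}^2\le C\Big\{J_t^{-2k-2}+\frac1{NJ_t}+\frac{J_t\sigma^2+\mathrm EW_t(D)}m\Big\}. \tag{13}$$

Write $\mathcal E(D)=J_t^{2k+2}\,\mathrm E\|D-G\|_{(J_t)}^2$, and let $\mathcal E_t$ be its value at $D_t$. Then $\mathcal E_0\le1$. By (9) and (10),
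$$\mathrm E\|\tau\|^2\le CJ_{t-1}^{-2k}(\mathcal E_{t-1}+A).$$
The identity $(k+1)\gamma_t=1+k\gamma_{t-1}$ gives $J_{t-1}^{-k}/M\le CJ_t^{-k-1}$. Inserting $\|\tau\|\|e\|_{(J_t)}\le M\|e\|_{(J_t)}^2+\|\tau\|^2/M$ in (11), we get
$$\mathrm EW_t(D)\le C\Lambda MJ_t^{-2k-2}\{\mathcal E(D)+\mathcal E_{t-1}+A\}. \tag{14}$$

Now $\Lambda M/m\le2\Lambda^{-3}$. For large $n$, (13) and (14) therefore imply
$$\mathcal E(D^+)\le CA\Lambda^2+\tfrac14\{\mathcal E(D)+\mathcal E_{t-1}\}.$$
Each phase starts with $\mathcal E(0)\le n^{2k+2}\le4^L$. After $L$ updates, $\mathcal E_t\le CA\Lambda^2+\mathcal E_{t-1}/3$. Hence $\mathcal E_t\le CA\Lambda^2$ uniformly in $t$, and (14) yields
$$m^{-1}J^2\,\mathrm EW_r(D_r)\le CA\,J^{-2k}/\Lambda. \tag{15}$$

**Step 5: the final estimator.** Given the population and all the batches, (5) has mean $w_j\theta_{U,j}$ and variance
$$\sum_{i\in U}(\pi_i^{-1}-1)\Big|\int_{\Delta_i}\big[\{w_j\varphi_j(X)-w_j'\varphi_j(Y)\}+w_j'\{\varphi_j(Y)-\psi_j\}\big]\,du\Big|^2 .$$
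For the first part of the integrand, use $\pi_i^{-1}-1\le N/n'-1$. This produces the last term of $\mathcal L(n')$.

For the second part, use $\pi_i^{-1}-1\le(m\int_{\Delta_i}q_r)^{-1}$ and the Cauchy–Schwarz inequality. This gives at most $m^{-1}\int|\varphi_j(Y(u))-\psi_j(u)|^2/q_r(u)\,du$. Since $\varphi_j(Y(u))-\psi_j(u)=-\int\varphi_j'h_u$ with $D=D_r$, (8) bounds the sum over $j$ by $Cm^{-1}J^2W_r(D_r)$.

Finally, $rLm\le Cn(\log\Lambda)/\Lambda$ and $\sum_i\pi_i\le n'+m$. By Bernstein's inequality, the main sample is abandoned with probability at most $\exp(-cn/\Lambda)$. The loss on that event is at most $Q$. Combining these bounds with (15), we obtain under (12)
$$\mathrm E\|\tilde f-f\|^2\le(1+\Lambda^{-1/2})\mathcal L(n')+QJ^{-2k}+CA\Lambda^{-1/2}J^{-2k}. \tag{16}$$

Take $w_j=w_j'=1$ and $J=\lfloor\min\{J^\circ,(n/\Lambda^6)^{\gamma_r}\}\rfloor$. Then (12) holds with $A=2$, and (16) is at most $CJ^{-2k}$. Comparing again with simple random sampling proves the upper bound for $r\le\bar r$.

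For $r>\bar r$, use only $\bar r$ phases. This costs a constant factor, because $1-\gamma_{\bar r}\le1/\Lambda$. Bounded values of $n$ are covered by enlarging $C$.

**Step 6: lower bounds for all strategies.** Taking $Z=X$ gives the I.I.D. problem with $N$ observations. Its classical lower bound gives $R_\infty\ge cN^{-2k/(2k+1)}$.

In the rest of this proof, $Z$ is uniform and $K$ is a smooth probability density supported in $[1/4,3/4]$. We use Assouad's lemma (see Tsybakov, 2009) in the following form. Suppose that, on cell $l\in\{0,\dots,J-1\}$, the density depends only on a sign $\eta_l$, and that changing this sign changes it by at least $a_0$ in squared norm. Then the maximum risk is at least $Ja_0(1-\overline{\mathrm{TV}})/4$. Here $\overline{\mathrm{TV}}$ is the total variation distance between the data laws at neighboring sign vectors, averaged over $\eta$ and $l$. Let $n_l$ be the number of measured units whose $Z$ lies in cell $l$.

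First take $J=2n$, $X=F^{-1}(Z)$ and
$$f(x)=1+c_0J^{-k}\sum_l\eta_lK'(Jx-l),$$
with $c_0$ small. The function $F$ maps each cell onto itself, so $\eta_l$ affects the data only if $n_l\ge1$. Thus $\overline{\mathrm{TV}}\le n/J=1/2$, and $R_\infty\ge cn^{-2k}$.

Next let $J$ be the least integer with $J^{2k+1}\min(1,\sigma^2J^2)\ge n$. The second term of $\Psi$ is of order $J^{-2k}$. By the preceding bound, we may assume $\sigma>0$ and $J\le n$. Put
$$\delta=\tfrac18\min(\sigma,1/J),\qquad a=\frac{c_0}{\delta J^{k+1}},\qquad \phi(z)=a\sum_l\eta_lK(Jz-l),$$
so that $a^2\le64c_0^2J/n$. Given $Z=z$, let $X=z\pm\delta$ with probabilities $\{1\pm\phi(z)\}/2$, reflecting at $0$ and $1$. Then
$$f(x)=1+\tfrac12\{\phi(x-\delta)-\phi(x+\delta)\},\qquad \|f^{(k)}\|\le\delta\|\phi^{(k+1)}\|\le Cc_0 .$$
By (1), these laws belong to $\mathcal M(\sigma)$ when $c_0$ is small.

Changing one sign changes $f$ by at least $ca^2\delta^2J=cc_0^2J^{-2k-1}$ in squared norm. By the chain rule, the corresponding Kullback–Leibler divergence is at most $Ca^2\mathrm E_\eta n_l$ for any sequential strategy. Its average over $l$ is at most $Ca^2n/J\le Cc_0^2$. For small $c_0$ this gives $\overline{\mathrm{TV}}\le1/2$. Hence $R_\infty\ge c(\Psi+n^{-2k})$.

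**Step 7: the lower bound for $r$ phases.** Let $f_0\in\mathcal F(k,Q)$ vanish on an interval $I_0$. We take $X=F^{-1}(Z)$ and $f=(1-c_0)f_0+c_0g$, where $g$ is a random density on $I_0$. Put
$$b_t=\lceil(rn)^{\gamma_t-\gamma_{t-1}}\rceil,\qquad B_t=b_1\cdots b_t,\qquad \ell_t=3^{-t}/B_t,\qquad \mu_t=\ell_t^{k+1},$$
with $B_0=1$.

The interval $I_0$ is the cell of level $0$. For $t<r$, the middle third of each level-$t$ cell is divided equally into $b_{t+1}$ cells of level $t+1$. There are thus $B_t$ cells of level $t$, each of length $\ell_t|I_0|$. Each receives $g$-mass $\mu_t$.

The children of a cell use mass $b_{t+1}\mu_{t+1}\le\mu_tb_{t+1}^{-k}/9$. Let $\mu_t'$ be the remaining mass, with $\mu_r'=\mu_r$. In cell $I$, put masses $\xi_I\mu_t'$ and $(1-\xi_I)\mu_t'$ on rescaled copies of $K$ in the left and right thirds. The $\xi_I$ are independent and uniform on $[0,1]$.

All the bumps have disjoint supports, so
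$$\|g^{(k)}\|^2\le C\sum_tB_t\mu_t^2\ell_t^{-2k-1}=C\sum_t3^{-t}\le C .$$
Thus $\|f^{(k)}\|^2\le(1-c_0)^2Q+Cc_0^2\le Q$ for small $c_0$.

Call a level-$t$ cell *fresh* if it contains no value measured in the first $t$ phases. Let $\mathcal N_t$ be the number of such cells, so $\mathcal N_0=1$. Let $\mathcal G_t$ be generated by the $Z_i$, the randomization, the data of the first $t$ phases, and the $\xi_I$ of levels below $t$.

For a level-$t$ cell $I$, the interval $F(I)$ is $\mathcal G_t$-measurable. Changing $\xi_I$ changes only those $X_i$ with $Z_i\in F(I)$. Hence freshness of $I$ does not depend on $\xi_I$, and on that event the data of the first $t$ phases do not depend on it either. It follows that $\xi_I$ is uniform given $\mathcal G_t$ whenever $I$ is fresh.

The selection in phase $t+1$ is $\mathcal G_t$-measurable. A selected unit with $Z_i\in F(I)$ falls in the middle third of $I$ only if $\xi_I\mu_t'$ lies in a given interval of length $b_{t+1}\mu_{t+1}$. For fresh $I$, this has conditional probability at most $b_{t+1}^{-k}/8$. Each such unit spoils at most one child. Therefore
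$$\frac{\mathrm E\mathcal N_{t+1}}{B_{t+1}}\ge\frac{\mathrm E\mathcal N_t}{B_t}-\frac{n}{8B_tb_{t+1}^{k+1}}\ge\frac{\mathrm E\mathcal N_t}{B_t}-\frac1{8r}.$$
The last step uses $\gamma_t+(k+1)(\gamma_{t+1}-\gamma_t)=1$. Thus $\mathrm E\mathcal N_r\ge7B_r/8$.

The estimator is $\mathcal G_r$-measurable. On each fresh level-$r$ cell, its conditional expected loss is at least $c\mu_r^2/\ell_r$, because $\xi_I$ is still uniform. Since $B_r\le2^r(rn)^{\gamma_r}$, we obtain, after decreasing $c$,
$$R_r\ge cB_r\ell_r^{2k+1}=c\,3^{-(2k+1)r}B_r^{-2k}\ge c^rn^{-2k\gamma_r}.\qquad\square$$

### Proof of Theorem 2

Define $J_*$, $\delta$ and $\bar v$ by
$$\delta=\min(\sigma,1/J_*),\qquad \bar v=\frac1N+\frac{\delta^2J_*^2}n=J_*^{-2k-1}.$$
Then $J_*\to\infty$ and $\Psi\asymp J_*^{-2k}$. Since $R_\infty\ge c\Psi$, it suffices to prove
$$R_r\le V+o(\Psi)\qquad\text{and}\qquad R_\infty\ge V-o(\Psi).$$
Passing to subsequences, we may assume $\sigma J_*\to\kappa\in[0,\infty]$.

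Every admissible $\nu$ satisfies $v_j(\nu)\le1/N+\min(1,\omega_j^2\sigma^2)/n$. Each summand in (2) is at most $\min(b_j,v_j)$. It follows that $V\le C\Psi$. For fixed small $\epsilon>0$, it also follows that the frequencies outside
$$\mathcal B=\{j:\epsilon J_*\le|j|\le J_*/\epsilon\}$$
contribute at most $C\epsilon\Psi$ to (2). Constants written $C_\epsilon$ may also depend on $\epsilon$ and $\kappa$.

**Upper bound.** Take $J=\lceil J_*/\epsilon\rceil$. If $\nu$ is the symmetrized law of $X-Y$, then
$$\mathrm E|w_j\varphi_j(X)-w_j'\varphi_j(Y)|^2=w_j^2-2w_jw_j'\hat\nu_j+w_j'^2 .$$
So $\mathcal L(a)$ is convex in $(w,w')$, which ranges over a compact convex set. It is affine in $(b_j,\hat\nu_j)$, where $b_j=|\theta_j|^2$, and (2) restricts these variables to a convex set. By the minimax theorem (Sion, 1958), minimization and maximization can be exchanged.

For fixed $(b,\nu)$, the minimum is attained at $w_j'=w_j\hat\nu_j$ and $w_j=b_j/(b_j+v_j)$, with $a$ in place of $n$ in $v_j$. Hence, for $a\le n$, there are coefficients such that
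$$\sup_{\mathcal M(\sigma)}\mathcal L(a)\le(n/a)V. \tag{17}$$
By symmetry and convexity, they can be taken even in $j$.

If $\kappa<\infty$, use $\min(r,\bar r)$ phases. Condition (12) eventually holds with $A=C_\epsilon$. Then (16) and (17) give $R_r\le V+\{C\epsilon+o(1)\}\Psi$.

If $\kappa=\infty$, use simple random sampling. The same minimax argument with $w'=0$ gives risk at most $V_0+C\epsilon\Psi$, where $V_0$ is (2) with $v_j\equiv1/n$. For $\nu$ uniform on $[-\sigma,\sigma]$, we have $\hat\nu_j\to0$ uniformly on $\mathcal B$. Hence $V_0\le V+\{C\epsilon+o(1)\}\Psi$.

Letting $\epsilon\to0$ proves the upper bound.

**Lower bound.** This part uses only $J_*\log n=o(n)$.

*Step 1: reduction.* Choose $(b,\nu^0)$ within $\epsilon\Psi$ of the supremum in (2). By concavity we may take $b_j=b_{-j}$. For some fixed $\epsilon'>0$, we replace $\nu^0$ by a symmetric law $\nu$ on $[-C_\epsilon\delta,C_\epsilon\delta]$ such that, for large $n$,
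$$\int t^2\nu(dt)\le(1-\epsilon')^2\sigma^2,\qquad v_j(\nu)\ge v_j(\nu^0)-\epsilon^2\bar v\quad(j\in\mathcal B).$$
There are three cases.

- If $\kappa=0$, put mass $1/2$ at each of $\pm(1-\epsilon')\sigma$. Then $1-\hat\nu_j^2\ge(1-3\epsilon')\omega_j^2\sigma^2$ on $\mathcal B$.
- If $\kappa=\infty$, take the uniform law on $[-C_\epsilon\delta,C_\epsilon\delta]$. Then $|\hat\nu_j|\le1/(\epsilon C_\epsilon)$ on $\mathcal B$.
- Otherwise, take the law of $(1-\epsilon')T\mathbf 1\{|T|\le C_\epsilon\delta\}$ with $T\sim\nu^0$. Then $|\hat\nu_j-\hat\nu^0_j|\le\epsilon'|\omega_j|\sigma+2\sigma^2/(C_\epsilon\delta)^2$.

In each case a small $\epsilon'$ and a large $C_\epsilon$ suffice.

Write $v_j=v_j(\nu)$. Remove from $\mathcal B$ all $j$ with $v_j<\epsilon^2\bar v$ or $b_j=0$. Replace each remaining $b_j$ by $(1-\epsilon)\min(b_j,v_j/\epsilon)$. Since $bv/(b+v)$ is $1$-Lipschitz in $v$, we now have on $\mathcal B$
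$$\epsilon^2\bar v\le v_j\le C_\epsilon\bar v,\quad b_j\le C_\epsilon\bar v,\quad \sum_{\mathcal B}\omega_j^{2k}b_j\le(1-\epsilon)Q,\quad \sum_{\mathcal B}\frac{b_jv_j}{b_j+v_j}\ge V-C\epsilon\Psi. \tag{18}$$

*Step 2: a parametric submodel.* Put
$$\alpha_j=\frac{\hat\nu_j}{Nv_j},\qquad \beta_j=\frac1{nv_j},\qquad a_j(t)=\alpha_j+\beta_j\{\varphi_j(t)-\hat\nu_j\}.$$
Then
$$\int a_j(t)\varphi_j(-t)\,\nu(dt)=1,\qquad N\alpha_j^2+n\beta_j^2(1-\hat\nu_j^2)=1/v_j. \tag{19}$$
For $|t|\le C_\epsilon\delta$ we have $|\varphi_j(t)-\hat\nu_j|\le C_\epsilon\delta J_*$. Since $N\bar v\ge1$, $n\le N$ and $\delta J_*\le(n\bar v)^{1/2}$, it follows that
$$|\alpha_j|\le C_\epsilon,\qquad |a_j(t)|+\delta|a_j'(t)|\le C_\epsilon(n\bar v)^{-1/2},\qquad \delta|a_j(t)|\le C_\epsilon/J_*. \tag{20}$$

The real parameter $\zeta$ has two coordinates $\zeta_j,\zeta_j'$ for each positive $j\in\mathcal B$. Set $\xi_j=(b_j/2)^{1/2}(\zeta_j+\mathrm i\zeta_j')$, $\xi_{-j}=\overline{\xi_j}$, and
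$$g(z,t)=\sum_{\mathcal B}\xi_ja_j(t)\varphi_j(z),\qquad g_0=\sum_{\mathcal B}\xi_j\varphi_j .$$
Fix a smooth function $\chi$ with compact support in $(0,1)$, with $0\le\chi\le1$ and $\int\chi\ge1-\epsilon$. Let $(Z,T)$ have the law
$$\mu^{-1}\{1+\chi(z)g(z,t)\}\,dz\,\nu(dt),\qquad z\in[0,1],$$
where $\mu$ is the normalizing constant. Let $X$ be $Z+T$, reflected at $0$ and $1$.

*Step 3: the prior.* Write $\|g\|_\infty$ for the supremum over all $z$ and $|t|\le C_\epsilon\delta$. By (18) and (20), $\|g\|_\infty$ and $\|g_0^{(k)}\|$ are Lipschitz functions of $\zeta$. Their Lipschitz constants are at most $C_\epsilon(J_*/n)^{1/2}$ and $C_\epsilon J_*^{-1/2}$, both of which tend to zero.

Suppose first that $\zeta$ is standard normal. Then $\|g_0^{(k)}\|^2\le(1-\epsilon)Q+o_p(1)$, by Chebyshev's inequality. Each $g(z,t)$ is normal with variance at most $C_\epsilon J_*/n$. A union bound on a grid of mesh $n^{-2}$ in $(z,t/\delta)$, together with (20), gives $\|g\|_\infty=O_p\{(J_*\log n/n)^{1/2}\}=o_p(1)$. If $\delta=0$, only the grid in $z$ is needed.

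There is therefore a compact set $\mathcal K$, of normal probability tending to one, such that
$$\|g\|_\infty=o(1),\qquad \|g_0^{(k)}\|^2\le(1-\epsilon/2)Q$$
uniformly within distance $1/\epsilon$ of $\mathcal K$. Let $\rho(\zeta)=\{1-\epsilon\,\mathrm{dist}(\zeta,\mathcal K)\}_+$. Our prior has density proportional to $\rho^2$ times the standard normal density. Its Fisher information in the coordinate $\zeta_j$ is
$$\frac{\mathrm E(2\partial\rho/\partial\zeta_j-\zeta_j\rho)^2}{\mathrm E\rho^2}\le(1+2\epsilon)^2+o(1),$$
with expectations under the normal law. The same bound holds for $\zeta_j'$.

*Step 4: the prior is supported in $\mathcal M(\sigma)$.* At $\zeta=0$, both $X$ and $Z$ are uniform, because $\nu$ is symmetric. For large $n$, no reflection occurs when $\chi(Z)\ne0$. By (19),
$$\mu f(x)=1+\chi(x)g_0(x)+\int\{\chi(x-t)-\chi(x)\}\,g(x-t,t)\,\nu(dt),$$
and $f$ is constant near $0$ and $1$.

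All frequencies of $g_0$ are at least $\epsilon J_*$ in absolute value. Leibniz's rule thus gives $\|(\chi g_0)^{(k)}\|\le(1+C_\epsilon/J_*)\|g_0^{(k)}\|$. By the last bound in (20), the $k$th derivative of the integral has norm at most $C_\epsilon J_*^{-1}\|g_0^{(k)}\|$. Since $\mu\to1$, we have $f\in\mathcal F(k,Q)$ for large $n$.

The joint law has density $1+o(1)$, uniformly, with respect to the law at $\zeta=0$. Hence $f\ge1/2$ and $\mathrm E(X-Z)^2\le\{1+o(1)\}(1-\epsilon')^2\sigma^2$. At $\zeta=0$, the variable $\mathbf 1\{X\le x\}-\mathbf 1\{Z\le x\}$ has mean zero and is nonzero with probability at most $2\sigma$. Therefore $\sup|F-H|\le o(1)\sigma$ throughout the support of the prior. It follows that $|Y-Z|\le o(1)\sigma$, and so $\mathrm E(X-Y)^2\le\sigma^2$.

*Step 5: information.* We reveal $T_i$ for every measured unit, which can only decrease the risk. The derivatives of $g$ in $\zeta_j$ and $\zeta_j'$ are
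$$(2b_j)^{1/2}\,\mathrm{Re}\{a_j(t)\varphi_j(z)\}\qquad\text{and}\qquad-(2b_j)^{1/2}\,\mathrm{Im}\{a_j(t)\varphi_j(z)\}.$$
We add the Fisher informations of these two coordinates.

The density of $Z$ is proportional to $1+\chi\bar g$, where $\bar g=\sum\xi_j\alpha_j\varphi_j$. Each $Z_i$ thus contributes at most $\{2+o(1)\}b_j\alpha_j^2$.

Given $Z=z$, the variable $T$ has density $(1+\chi g)/(1+\chi\bar g)$ with respect to $\nu$. Its score is
$$\frac{\chi\,(\partial g-\partial\bar g)}{1+\chi g}+O(\|g\|_\infty)\,|\partial\bar g| .$$
Each measurement therefore contributes at most $\{2+o(1)\}b_j\beta_j^2(1-\hat\nu_j^2)+o(1)b_j\alpha_j^2$. This bound is uniform in $z$, so it holds however the units are chosen.

The scores of successive measurements are martingale differences, so their informations add. By (19) and $n\le N$, the total information of any sequential strategy is at most $\{2+o(1)\}b_j/v_j$.

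*Step 6: the Bayes risk.* We use the van Trees inequality (Gill and Levit, 1995). For a smooth model, a Lipschitz prior density with compact support and any one parameter coordinate, it states that
$$\mathrm E(\hat\vartheta-\vartheta)^2\ge\frac{(\mathrm E\,\partial\vartheta)^2}{\mathrm E\,\mathcal I_{\rm data}+\mathcal I_{\rm prior}},$$
where the derivative and both informations refer to that coordinate.

Apply it to $\sqrt2\,\mathrm{Re}\,\theta_j$ with the coordinate $\zeta_j$, and to $-\sqrt2\,\mathrm{Im}\,\theta_j$ with the coordinate $\zeta_j'$. Here
$$\theta_j=\mu^{-1}\iint\chi(z)g(z,t)\varphi_j(z+t)\,dz\,\nu(dt).$$
By (19), the two derivatives sum to $2b_j^{1/2}\{\int\chi+o(1)\}$. The contribution from differentiating $\mu$ is negligible, because $|\theta_j|=o(1)$ and $|\partial\mu|\le C_\epsilon b_j^{1/2}$.

By the Cauchy–Schwarz inequality, the two Bayes risks sum to at least
$$\frac{4b_j\{1-\epsilon-o(1)\}^2}{\{2+o(1)\}b_j/v_j+2(1+2\epsilon)^2+o(1)}\ge(1-C\epsilon)\frac{2b_jv_j}{b_j+v_j}.$$
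All error terms are uniform in $j$. Summing over positive $j\in\mathcal B$ and using (18) gives $R_\infty\ge V-C\epsilon\Psi$. Let $\epsilon\to0$. $\square$

### Proof of Theorem 3

The hypothesis says that $J_*=o(n^{1/(k+1)})$. In particular $J_*\log n=o(n)$, so the lower bound just proved applies.

For the upper bound, use (6) with $J=\lceil J_*/\epsilon\rceil$ and the coefficients in (17) for $a=n''$. We have $n/n''=1+n/N\to1$ and $J^2/n^2=o(\Psi)$. The maximum risk is thus at most $V+\{C\epsilon+o(1)\}\Psi$. Let $\epsilon$ tend to zero slowly. $\square$

### Proof of Corollary 1

As in the proof of Theorem 2, it suffices to evaluate (2) on the band $\mathcal B$. There, $\sup_\nu v_j(\nu)\sim s|\omega_j|^{d-1}$ uniformly, with $(s,d)$ equal to $(1/n,1)$, $(\sigma^2/n,3)$ and $(1/N,1)$ in cases (a), (b) and (c). In each case a single law attains this asymptotically for all $j\in\mathcal B$. These laws are the uniform law on $[-\sigma,\sigma]$, the symmetric law on $\{\pm\sigma\}$ and the point mass at zero.

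For such variances, the Lagrange conditions give $b_j=v_j(|\omega_*/\omega_j|^k-1)_+$ for a cutoff $\omega_*$. Replacing sums by integrals,
$$Q\sim\frac{s\,k\,\omega_*^{2k+d}}{\pi(k+d)(2k+d)},\qquad V\sim\frac{s\,k\,\omega_*^{d}}{\pi d(k+d)}.$$
Eliminating $\omega_*$ gives $V\sim P_d\,s^{2k/(2k+d)}$.

For the last assertion, use in (6) Pinsker's coefficients $w_j=(1-|\omega_j/\omega_*|^k)_+$ for $(s,d)=(1/n,1)$, with $J=\lceil\omega_*/\epsilon\rceil$. Take $w_j'=w_j$ when $\omega_j^2\sigma^2\le1/2$, and $w_j'=0$ otherwise. Then
$$\mathcal L(n'')\le\{1+o(1)\}P_1n^{-2k/(2k+1)}-\frac1{2n}\sum_{j\ne0:\ \omega_j^2\sigma^2\le1/2}w_j^2 .$$
Since $\sigma\omega_*$ is bounded, the subtracted term is at least a fixed positive multiple of $n^{-2k/(2k+1)}$. Taking $\epsilon$ small proves the assertion. $\square$

### Proof of Corollary 2

The second term of $\Psi$ is $O(N^{-2k/(2k+1)})$ exactly when $n$ is at least of order $\min(N,n_\sigma)$. The term $n^{-2k\gamma_r}$ is of that order or smaller exactly when $n$ is at least of order $N^{1/\{(2k+1)\gamma_r\}}$. Both assertions now follow from Theorem 1 and $\log n\le\log N$. $\square$
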